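# Which Frequencies Can a Neural Fourier Transform Use? An Exact Criterion for Finite Groups, Tori and SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Fourier Transform (NFT) is a nonlinear autoencoder that turns a group action on data into a linear action on a latent space. We determine which latent spectra can carry a given signal spectrum when the number of channels is large. The answer covers every finite group, every torus, O(2), SO(3) and SU(2), and consists of linear inequalities between dimensions of fixed subspaces. If they hold, a lossless continuous equivariant encoder exists, using a vanishing fraction of extra coordinates. If one fails, no autoencoder beats the zero output in the worst case. We deduce the exact extent to which the NFT spectrum is unique, and the minimax error of the nonlinear Fourier filter. The central step is an equivariant embedding theorem for circle actions with an arbitrary finite family of stabilizers.

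## 1 Introduction

Signals, images and shapes come with transformations such as shifts and rotations. The Fourier transform splits a signal into frequencies on which these transformations act independently. A lossless linear equivariant encoder must keep every frequency with its full multiplicity.

Koyama, Fukumizu, Hayashi and Miyato [12] introduced the NFT, in which the encoder and decoder are nonlinear. They asked when it exists, whether its frequencies are unique, and what it retains when the latent space is too small. Their existence theorem permits an infinite-dimensional latent space, and their filter theorem concerns encoders that are linear in a chosen kernel feature. Their conclusion that any two invertible equivariant encoders have the same frequencies does not hold as stated. For planar rotations, both $z\mapsto z$ and $z\mapsto(z^2,z^3)$ are injective.

A nonlinear encoder can therefore exchange some frequencies for others. We find all possible exchanges, and their cost, for a class of groups containing every group used in the experiments of [12].

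1. We answer the three questions for band-limited signals with many channels (Sec. 4).
   - *Existence.* A latent spectrum is usable exactly when it satisfies the inequalities of Definition 3.1.
   - *Uniqueness.* At the minimal latent dimension, the spectrum is unique for connected groups. For finite groups it is determined exactly up to Galois conjugation of the individual frequencies.
   - *Finite-dimensional approximation.* We compute the optimal worst-case error for every prescribed latent spectrum.
2. We give examples in which no true frequency appears in a lossless latent space of almost minimal dimension (Sec. 5).

## 2 Preliminaries

Throughout, $G$ is a compact Lie group and subgroups are closed. Representations are finite-dimensional and orthogonal, and dimensions are real. A *frequency* is an irreducible representation. We write $NV$ for the sum of $N$ copies of $V$, $S(V)$ for its unit sphere, and $V^H$ for the subspace fixed by $H$. The notation $V\hookrightarrow W$ means that there is a continuous equivariant injection, which need not be linear.

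The circle group is $\mathbb T$, and its subgroup of order $k$ is $\mathbb Z_k$. Frequency $k$ is the representation $L_k=\mathbb C$ with $t\cdot z=t^kz$.

**Fourier transform as the linear benchmark.** By Schur's lemma, a linear equivariant injection $NV\to NW$ exists exactly when every frequency occurs in $W$ at least as often as in $V$. We seek the nonlinear counterpart of this criterion.

## 3 Neural Fourier Transform with a prescribed spectrum

One channel of a signal lies in a representation $V$, so an $N$-channel signal lies in $NV$. An *NFT with latent space* $W'$ consists of a continuous equivariant encoder $\Phi$ into $W'$ and an arbitrary decoder $\Psi$. Its *error* on a compact invariant set of signals is $\sup_x\|\Psi(\Phi(x))-x\|$.

An injective $\Phi$ has a continuous decoder of error zero, by Tietze's theorem. This property is unaffected if the signals are observed through a nonlinear homeomorphism.

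**Definition 3.1.** Put $\delta(H)=\dim W^H-\dim V^H$. We say that $W$ *dominates* $V$ if

1. $\delta(H)\ge0$ for every subgroup $H$;
2. $\delta(H)\ge\delta(K)$ whenever $H$ is normal in $K\subset G$ and $K/H$ is a circle or has prime order.

**Definition 3.2.** A group $G$ is *admissible* if it is SO(3) or SU(2), or if its identity component is a torus $T$ and $G/T$ acts freely on the nontrivial characters of $T$.

The torus may be trivial. Thus finite groups, tori, O(2), and the group $\mathbb T^2\rtimes\mathbb Z_4$ of shifts and quarter-turns of periodic images are admissible.

### 3.1 Three typical groups

**Discrete shifts.** For $\mathbb Z_{p^n}$, domination means that $W$ has at least as many coordinates of each exact period as $V$.

**Continuous shifts.** For $\mathbb T$, the number of constant coordinates must not decrease. For every $k$ and every prime $p$, neither may the number of frequencies divisible by $k$ but not by $kp$, counted with multiplicity.

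**Spatial rotations.** For SO(3), one needs $\delta(G)\ge0$ and domination over the three maximal subgroups O(2), $S_4$ and $A_5$.

## 4 Theory

**Existence and uniqueness.** Our main result says that domination is the only obstruction.

**Theorem 4.1 (Existence).** *Let $V,W$ be representations of an admissible group. The following are equivalent.*

- *(a) $W$ dominates $V$.*
- *(b) There are a representation $F$ and integers $e_N=o(N)$ such that $NV\hookrightarrow NW\oplus e_NF$ for all $N$.*
- *(c) There are representations $F_N$ of dimension $o(N)$ such that, for infinitely many $N$, some NFT with latent space $NW\oplus F_N$ has error less than $1$ on the unit ball of $NV$.*

*For tori, $e_N$ can be taken constant. The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold for every compact Lie group.*

The zero decoder has error $1$. So any improvement on this decoder already implies that lossless encoding is possible.

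Applying the theorem to multiples of $V$ and $W$ gives the optimal number of copies of $W$ per channel:

$$
\max\left\{\max_H\frac{\dim V^H}{\dim W^H},\ \ \max_{(H,K)}\frac{\dim V^H-\dim V^K}{\dim W^H-\dim W^K}\right\}.
$$

Here $(H,K)$ ranges over the pairs in Definition 3.1, with $0/0=0$ and $c/0=\infty$ for $c>0$.

The proofs are in Appendices B–E. They rest on one observation: an embedding $V\oplus C\hookrightarrow W\oplus C$ can be applied to successive channels while reusing $C$. A very large $C$ therefore costs nothing asymptotically. For the circle, we choose $C$ so that the signals with extra symmetry form a set of large codimension. We enlarge this set to a homology sphere and apply an embedding theorem in its complement. The other groups reduce to the circle.

**Theorem 4.2 (Uniqueness).** *Let $G$ be admissible and $\dim W=\dim V$.*

1. *If $G$ is connected, the conditions of Theorem 4.1 hold exactly when $W\cong V$.*
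2. *If $G$ is finite, they hold exactly when each Galois orbit of irreducible complex characters has the same total multiplicity in $V\otimes\mathbb C$ and $W\otimes\mathbb C$.*

**Finite-dimensional approximation.** Let $V=\bigoplus_bV_b$ be an orthogonal sum of subrepresentations with amplitudes $\lambda_b>0$. Define

$$
\mathcal X_N=\Big\{x\in NV:\sum_b\|x_b\|^2/\lambda_b^2\le1\Big\},\qquad V_{>\lambda}=\bigoplus_{\lambda_b>\lambda}V_b,
$$

and let $\lambda_*$ be the least $\lambda\ge0$ for which $W$ dominates $V_{>\lambda}$.

**Theorem 4.3 (Nonlinear Fourier filter).** *Let $G$ be admissible. If $\dim F_N=o(N)$, then for all large $N$ every NFT on $\mathcal X_N$ with latent space $NW\oplus F_N$ has error at least $\lambda_*$. For a suitable such sequence $F_N$, error $\lambda_*$ is attained.*

An optimal filter can thus retain components in order of amplitude, as anticipated in [12], while storing them at other frequencies.

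The infimum of the error is unchanged for any class of encoders that is uniformly dense among continuous equivariant maps. Indeed, one can approximate the optimal encoder and keep its continuous decoder. The result therefore applies to polynomial encoders and to universal equivariant networks.

## 5 Examples

**The DFT.** The spectral experiment of [12] uses $\mathbb Z_{128}$ and the frequencies $8,15,22,40,45$. By Theorem 4.2, these are interchangeable with $24,1,2,56,3$ at vanishing cost. Only the numbers $\gcd(k,128)$ are forced.

**Continuous shifts.** For distinct primes $p_0,\dots,p_n$, the sum $\bigoplus_iL_{p_ik}$ dominates $nL_k$. A relative increase of $1/n$ in dimension therefore allows every nonzero frequency to be replaced. Frequencies can also be lowered:

$$
(2,2,3,3,5,5,7,7)\quad\text{can be stored in}\quad(1,1,1,6,10,14,15,21,35).
$$

Here $\delta(\mathbb Z_k)=2$ when $k$ is a product of at most two distinct primes from $\{2,3,5,7\}$, and $\delta=0$ on all other subgroups. Only six latent frequencies are multiples of the eight input frequencies.

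**Spatial rotations.** Spherical harmonics of degrees $(1,6,10)$ can be stored in degrees $(0,0,7,11)$. The difference $W-V$ has character $\chi(g^7)+\chi(g^{11})-\chi(g)$, where $\chi$ is the character of $\mathbb R^3$. On subgroups of $S_4$ and $A_5$, this gives $\delta(H)=\dim(\mathbb R^3)^H$. On O(2), the difference is $L_7+L_{11}-L_1+\det$, with reflection acting on $L_k$ by conjugation. The injection $z\mapsto(z^7,z^{11})$ proves domination there.

## 6 Related works and discussions

Mostow [15] embeds compact group actions in some representation, without prescribing it. Lower bounds for continuous encoders through the Borsuk–Ulam theorem go back to DeVore, Howard and Micchelli [6]. Kvalheim and Sontag [13] contrast worst-case and average errors of autoencoders. Lin et al. [14] study latent spaces that avoid an increase of symmetry.

The closest work concerns *isovariant* maps, which preserve stabilizers but need not be injective. Wasserman [22] proved that they satisfy condition 2 of Definition 3.1. Nagasaki [16] proved converses for certain finite abelian groups. Our necessity argument adapts these classical ideas; the contribution is sufficiency with injective maps. When no extra coordinates are allowed, homeomorphisms between representations are the subject of nonlinear similarity [3], which has a different answer.

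Several ingredients have precedents.

- The sphere $\Sigma$ in Appendix C is a homotopy representation, built by attaching cells as in [2, 7].
- Large gaps between strata are a familiar aid in equivariant topology [20], and induction over dual cones is standard in piecewise linear (PL) topology.
- Lemma D.2 follows the method of degree-zero self-maps [1, 5, 17], with arithmetic input from Dress [9].
- The positivity argument for $p$-groups is a rational form of a theorem of Dotzel and Hamrick [8].

## 7 Limitations and Future work

The results concern worst-case error and many channels. They give no Lipschitz bounds, and do not predict which encoder mean-square training will find. For groups such as O(3) and SU(3), we prove only necessity. Whether domination suffices for all compact Lie groups is left open.

## A Elements of equivariant and PL topology

Besides standard algebraic topology and representation theory, we use the following results.

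**(T1) Borsuk–Ulam theorem** (see [1]). Let $U,U'$ be representations of $\mathbb Z_p$ or $\mathbb T$ without nonzero fixed vectors. If $\dim U>\dim U'$, every continuous equivariant map $S(U)\to U'$ has a zero.

**(T2) Unknotting** [23]. A pair of PL spheres of codimension at least three is PL homeomorphic to the standard pair.

**(T3) Browder–Casson–Haefliger–Sullivan–Wall theorem**, in relative form ([21, §11], [10]). Let $M,Q$ be compact connected PL manifolds with $\dim M\ge6$ and $\dim Q\ge\dim M+3$. Suppose that a homotopy equivalence $M\to Q$ restricts to a PL embedding $\partial M\to\partial Q$. Then it is homotopic, relative to $\partial M$, to a PL embedding taking interior to interior.

**(T4) Semialgebraic actions** [4, 18, 19]. Consider compact invariant semialgebraic subsets of representations.

- They are closed under joins and gluing along closed subsets, and have finite equivariant cell structures.
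- Their orbit spaces can be triangulated compatibly with finitely many semialgebraic subsets. Such triangulations are unique up to PL homeomorphism, and smooth parts become PL manifolds.
- Equivariant maps, homotopies and lifts through principal bundles can be chosen semialgebraic within their relative homotopy classes.
- Suppose that the orbit space is a cone and stabilizers are constant along each ray away from the vertex. Then the set is, compatibly with this cone, the mapping cylinder of an equivariant map to the orbit over the vertex.

## B Necessity and the cone of exchanges

**Lemma B.1.** *Let $G$ be any compact Lie group. If an NFT with latent space $W$ has error less than $r$ on the ball of radius $r$ in $V$, then $W$ dominates $V$.*

*Proof.* If $\delta(H)<0$, apply (T1) to $\Phi(x)-\Phi(-x)$ on the sphere of radius $r$ in $V^H$. This gives $\Phi(x)=\Phi(-x)$ for some $x$.

If $\delta(H)<\delta(K)$, let $U,U'$ be the orthogonal complements of $V^K$ in $V^H$ and of $W^K$ in $W^H$. Then $\dim U>\dim U'$. By (T1) for $K/H$, some $x\in U$ of norm $r$ has $\Phi(x)\in W^K$. Thus $\Phi$ is constant on $Kx$.

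In both cases, a fiber of $\Phi$ supports a probability measure of mean zero on the sphere of radius $r$. For the decoded value $y$, we get $\mathbb E\|y-x\|^2=\|y\|^2+r^2\ge r^2$, a contradiction. ∎

Write $V\preceq W$ for condition (b) of Theorem 4.1. We may assume that $F$ contains $V$. The least possible $e_N$ is then finite and subadditive, so it suffices to check $\inf_Ne_N/N=0$.

**Lemma B.2.** *There is a convex cone $\mathcal P(G)$ of rational virtual representations such that $V\preceq W$ exactly when $W-V\in\mathcal P(G)$. These cones contain all actual representations, and are preserved by pullback and by induction from subgroups of finite index.*

*Proof.* Direct sums and pullbacks of embeddings are embeddings. On an induced representation, apply the embedding in each coset coordinate. The infimum criterion shows that $aV\preceq aW$ implies $V\preceq W$.

It remains to prove cancellation. Applying an embedding to one channel at a time gives

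$$
V\oplus C\hookrightarrow W\oplus C\quad\Longrightarrow\quad NV\oplus C\hookrightarrow NW\oplus C.\tag{1}
$$

If $V\oplus C\preceq W\oplus C$, apply (1) to $NV\oplus NC\hookrightarrow(NW\oplus e_NF)\oplus NC$. This embeds $N^2V$ in $N^2W\oplus Ne_NF\oplus NC$, with overhead $o(N^2)$. ∎

## C The circle

**Proposition C.1.** *Let $\Delta$ be a finite nonempty set of positive integers, closed under taking divisors. Let $V,W$ be sums of the $L_k$ with $k\in\Delta$, and suppose that $\delta(\mathbb Z_k)=4$ for every $k\in\Delta$. Then $V\oplus C\hookrightarrow W\oplus C$ for some representation $C$.*

In this appendix, spaces and embeddings are semialgebraic. An *equivalence* is a map that is a homotopy equivalence after forgetting the action. For a $\mathbb T$-space $X$, write $X_k=X^{\mathbb Z_k}$ and $X_{\rm sing}=\bigcup_{k>1}X_k$.

### C.1 The induction

Add $2L_k$ to both $V$ and $W$ for each $k\in\Delta$, so that all the spheres $S(V_k)$ are simply connected. Put

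$$
n_k=\operatorname{lcm}\{l\in\Delta:k\mid l\}.
$$

For $k\in\Delta$ in decreasing order, we construct an equivariant embedding and an equivariant equivalence

$$
f_k:S(V_k)\to S(W_k),\qquad \varphi_k:S(W_k)\setminus\operatorname{im}f_k\to S(2L_{n_k}).
$$

For $k\mid l$, we require that $f_k$ extend $f_l$. We also require that $\varphi_k$ extend $\varphi_l$ followed by the normalized coordinatewise $(n_k/n_l)$-th power.

At step $k$ we may add copies of $L_k$ to both representations, since this leaves the earlier fixed spaces unchanged. At the end, the radial extension of $f_1$ proves the proposition.

Passing to $V_k$, $W_k$ and $\mathbb T/\mathbb Z_k$, it suffices to describe the step $k=1$. Put

$$
A=S(V),\qquad B=S(W)_{\rm sing}.
$$

The earlier embeddings agree on overlaps and preserve stabilizers. They therefore form an embedding $f:A_{\rm sing}\to B$. Let $E=B\setminus\operatorname{im}f$, and let $E^\circ\subset E$ be a compact equivariant deformation retract. The earlier equivalences, followed by power maps, form an equivariant map $\varphi:E\to S(2L_{n_1})$.

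### C.2 A homology sphere containing the signal sphere

**Step 1: completing the complement.** We attach finitely many free cells $\mathbb T\times D^j$ to $E^\circ$, obtaining a space $\Sigma$ on which $\varphi$ extends to an equivalence. In particular, $\Sigma\simeq S^3$.

If a prime $p$ lies in $\Delta$, then $p\nmid n_1/n_p$. On $\mathbb Z_p$-fixed sets, $\varphi$ is a map of homotopy $3$-spheres of degree $\pm(n_1/n_p)^2$. If $p\notin\Delta$, both fixed sets are empty. Either way, $\varphi$ is a mod $p$ homology equivalence on these fixed sets.

All other cells of the mapping cylinder of $\varphi|E^\circ$ have stabilizers of order prime to $p$. Hence the relative Borel homology $H_*^{\mathbb T}(\varphi;\mathbb F_p)$ vanishes above a bound independent of $p$. It follows that $H_*^{\mathbb T}(\varphi;\mathbb Z)$ is finitely generated.

First attach free cells to make the source simply connected. The relative homotopy groups of $\varphi$ equal those of its Borel construction. By the Hurewicz theorem, generators of the lowest nonzero $H_j^{\mathbb T}(\varphi)$ can therefore be killed with free $j$-cells. This changes only degrees $j$ and $j+1$, enlarging the latter by a free group. Eventually a single free group remains, and we kill a basis of it. This gives $\Sigma$.

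**Step 2: gluing a join.** Let $J=A*\Sigma$, a homotopy sphere of dimension $\dim W-1$. We construct an equivariant map

$$
\Theta:J_{\rm sing}\to B
$$

that equals $f$ on $A_{\rm sing}$, is the inclusion on $E^\circ$, and sends $J_{\rm sing}\setminus A$ into $E$.

For $(x,s)\in(A\times\Sigma)_{\rm sing}$, we must choose a path from $f(x)$ to $s$ that lies in $E$ at positive times. We do so over one equivariant cell $\mathbb T/\mathbb Z_k\times D^j$ at a time. By (T2), identify $(S(W_k),\operatorname{im}f_k)$ with

$$
\big(\{(y,y')\in\mathbb R^b\times\mathbb R^4:|y|^2+|y'|^2=1\},\ \{y'=0\}\big).
$$

A family of paths consists of a map $y$ from $D^j\times[0,1]$ to the unit disc, interior at positive times, and a map $\omega=y'/|y'|$ from $D^j\times(0,1]$ to $S^3$. Extend $y$ from the boundary by coning to $0$. Extend $\omega$ by retracting its domain onto $(\partial D^j\times(0,1])\cup(D^j\times\{1\})$. This defines $\Theta$.

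Straightening $y$ and replacing $\omega(t)$ by $\omega(\max(t,r))$, for $0\le r\le1$, deforms $\Theta|J_k$ to a join of equivalences. So $\Theta$ is an equivalence on every fixed set $J_k$ with $k>1$.

Now put $Z=J\cup_\Theta B$. This space contains $A$, $\Sigma$ and $B$, and $Z_{\rm sing}=B$. It has three further properties:

- (Z1) $Z$ has the homology of $S^{\dim W-1}$.
- (Z2) $Z\setminus\{z\}$ is acyclic for every $z\in A$.
- (Z3) $\Sigma\to Z\setminus A$ is a homology equivalence.

The fixed sets are closed under intersection, so Mayer–Vietoris shows that $\Theta$ is a homology equivalence. Hence so is $J\to Z$, which gives (Z1).

For (Z2), remove $z$ and repeat the argument. If $z\in A_k$, both $J_k\setminus\{z\}$ and $B_k\setminus\{f(z)\}$ are contractible. The other fixed sets are unchanged. Finally, $J\setminus\{z\}$ is contractible, because $z$ is a suspension point of $J$.

For (Z3), $J\setminus A$ deformation retracts to $\Sigma$, while $J_{\rm sing}\setminus A$ and $E$ both deformation retract to $E^\circ$.

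**Step 3: placing $Z$ in the latent sphere.** Let $C=aL_1$, and put

$$
X=S(V\oplus C),\qquad Y=S(W\oplus C).
$$

For large $a$, there is an equivariant embedding $Z\subset Y$ extending the inclusion of $B$. To construct it, realize $Z$ in a representation and choose:

- an equivariant extension $\alpha:Z\to W$ of that inclusion;
- a vector $P$ of weight-one monomials in the coordinates and their conjugates, with no zero on the free part;
- a vector $I=(1,I_1,\dots,I_l)$ of real invariant polynomials separating orbits.

Normalize the map $z\mapsto(\alpha(z),\operatorname{dist}(z,B)\,P(z)\otimes I(z))$, reading the distance as $1$ if $B$ is empty. Off $B$, the positive ray of the second component determines the orbit and then the point. So the normalized map is injective. Increase $a$ until $a\ge4$ and $Z$ has codimension at least three.

By (Z1) and Alexander duality, the simply connected space $Y\setminus Z$ is a homotopy $(2a-1)$-sphere. The action on it is free. The Gysin sequence and finite dimensionality show that its quotient has the cohomology ring of $\mathbb{CP}^{a-1}$, generated by the Euler class. The classifying map therefore compresses into $\mathbb{CP}^{a-1}$ and gives an equivariant equivalence

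$$
u:Y\setminus Z\to S(C).
$$

By (Z2), the local cohomology of $Z$ at $z\in A$ maps isomorphically to $\widetilde H^*(Z)$. Naturality of Alexander duality shows that $u$ is also an equivalence on $O\setminus Z$, for a small conical neighborhood $O$ of $z$ in $Y$.

The normalized projection $X\setminus A\to S(C)$, also denoted by $u$, has the same global and local properties.

### C.3 Construction of the embedding

**Step 4: embedding blocks.** Triangulate $(X\cup_AY)/\mathbb T$ so that the images of $X,Y,A,Z$ and all fixed sets are subcomplexes. For a simplex $\sigma$ of $A/\mathbb T$, let $D_\sigma$ be its dual cone in the barycentric subdivision. Its vertex is the barycenter $\hat\sigma$.

Let $t$ be linear on the simplices of the subdivision, with value $0$ at vertices in $Z/\mathbb T$ and $1$ at all other vertices. Define

$$
M_\sigma=D_\sigma\cap(X/\mathbb T)\cap\{t=\tfrac12\},\qquad
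Q_\sigma=D_\sigma\cap(Y/\mathbb T)\cap\{t=\tfrac12\}.
$$

For the empty simplex, let $M_\emptyset$ and $Q_\emptyset$ be the sets $\{t\ge\frac12\}$ in $X/\mathbb T$ and $Y/\mathbb T$.

Away from $Z$, both quotients are PL manifolds, and their dual cones are manifolds with boundary. The blocks are cut out at a level containing no vertex, so they are compact PL manifolds. Distinct blocks have disjoint interiors, and

$$
\partial M_\sigma=\bigcup_{\tau>\sigma}M_\tau,\qquad
\bigcup_{\tau>\sigma}Q_\tau\subset\partial Q_\sigma,\qquad
\dim Q_\sigma=\dim M_\sigma+4.
$$

Also $\dim M_\sigma\ge2a-1\ge7$.

Use tildes for preimages under the orbit map, and let $\widetilde D_\emptyset$ be a point. Inclusion and $u$ give equivariant maps, natural in $\sigma$,

$$
\widetilde M_\sigma\longrightarrow\widetilde D_\sigma\times S(C)\longleftarrow\widetilde Q_\sigma.\tag{2}
$$

These are equivalences. For $\sigma=\emptyset$, this is the global statement of Step 3. Otherwise, radial projection from $\hat\sigma$ shows that each block is equivalent to a small tube about the orbit $\mathbb T/K$ over $\hat\sigma$, with $A$ or $Z$ removed. This punctured tube is a bundle over $\mathbb T/K\simeq\widetilde D_\sigma$. On its fiber, $u$ is an equivalence by the local statement of Step 3.

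Each $\widetilde M_\sigma$ is built from the union of the smaller blocks by attaching free cells. Whitehead's theorem for diagrams, applied to (2), therefore gives strictly compatible equivariant equivalences $\widetilde M_\sigma\to\widetilde Q_\sigma$. They descend to homotopy equivalences $M_\sigma\to Q_\sigma$.

Apply (T3) in order of decreasing $\dim\sigma$, ending with $\emptyset$. At each stage the boundary is already embedded. Lift the homotopy through the principal circle bundle, and extend it over the larger blocks by homotopy extension. We obtain compatible equivariant embeddings of all blocks, taking interiors to interiors.

**Step 5: coning.** The set $N_\sigma=D_\sigma\cap(X/\mathbb T)\cap\{t\le\frac12\}$ is a cone with vertex $\hat\sigma$ and base

$$
R_\sigma=M_\sigma\cup\bigcup_{\tau>\sigma}N_\tau.
$$

The corresponding set in $Y/\mathbb T$ is also a cone. Extend the embedding conically, in order of decreasing $\dim\sigma$. The result is an embedding $X/\mathbb T\to Y/\mathbb T$ that is the identity on $A/\mathbb T$ and meets $Z/\mathbb T$ nowhere else.

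Each conical extension lifts. By (T4), the two cones lift to mapping cylinders of maps $\rho,\rho'$ to the orbit $\mathbb T/K$. Let $\iota$ be the lift already given on the base. Then $\rho$ and $\rho'\iota$ differ by a map $R_\sigma\to\mathbb T/K$.

The base $R_\sigma$ is a link in the weighted projective space $X/\mathbb T$. It is thus a rational homology sphere of dimension at least two, and $H^1(R_\sigma;\mathbb Z)=0$. So there is a homotopy $w_s:R_\sigma\to\mathbb T$ with $w_0=1$ and $\rho'(w_1\iota)=\rho$. The required lift is $(x,s)\mapsto(w_s(x)\iota(x),s)$, where $s=1$ is the vertex end.

We obtain an equivariant map $\iota:X\to Y$. It is injective on orbit spaces and preserves stabilizers, so it is an embedding.

It remains to make $\iota$ the identity on $A$. For $x\in A$, write $\iota(x)=g_xx$. The function $g_x^{n_1}$ is well defined, invariant and continuous, as can be read from any nonzero coordinate of $x$. Since $A$ is simply connected, it has an invariant real logarithm, and hence an invariant null-homotopic $n_1$-th root $w$.

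Now $w^{-1}\iota$ moves each point within its $\mathbb Z_{n_1}$-orbit. On the connected dense set where all coordinates are nonzero, it is multiplication by one constant. Absorb this constant into $w$, extend $w$ invariantly to $X$, and set $f_1=w^{-1}\iota$. This embedding is the identity on $A$, and therefore extends $f$.

**Step 6: the new complement.** Put $X'=f_1(X)$ and $E'=Y\setminus X'$. By (T2), $E'\simeq S^3$. We claim that $\Sigma\to E'$ is a homology equivalence.

Triangulate $Y$ with $X'$ and $Z$ as subcomplexes. Take the links $\Lambda,\Lambda_X,\Lambda_Z$ in $Y,X',Z$ of a top-dimensional simplex of $A=X'\cap Z$. They have the homology of spheres of dimensions $2a+3$, $2a-1$ and $3$, and the last two are disjoint.

The inclusions

$$
\Lambda_X\to X'\setminus A\to Y\setminus Z\longleftarrow\Lambda\setminus\Lambda_Z
$$

are homology equivalences. For the first, $A$ is a great sphere in $X$. The other two follow from Steps 4 and 3. Hence $\Lambda_X$ and $\Lambda_Z$ have linking number $\pm1$.

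By symmetry of linking, $\Lambda_Z\to\Lambda\setminus\Lambda_X\to E'$ is a homology equivalence. It factors through $Z\setminus A$, so (Z3) proves the claim.

The map $\varphi$ is already defined on $E\cup\Sigma\simeq\Sigma$. The pair $(E',E\cup\Sigma)$ is acyclic and has only free relative cells, so its quotient pair is acyclic too. The obstructions to extending $\varphi$ have constant coefficients, because $\mathbb T$ is connected, and therefore vanish. The extension is the required equivalence $\varphi_1$. This completes the induction and proves Proposition C.1. ∎

## D From subgroups to the whole group

**Lemma D.1.** *Suppose that $V\preceq W$ over every proper subgroup of $G$. Suppose also that there is one representation $E$ with $E^G=0$ and equivariant maps $S(NV)\to S(E)$ for all $N$. Then $V\preceq W$ over $G$.*

*Proof.* Cover $S(E)$ by invariant tubes $O_1,\dots,O_r$ with equivariant projections $\pi_i:O_i\to G/K_i$. Each $K_i$ is proper. Choose a subordinate invariant partition of unity $(\rho_i)$.

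Every representation of $K_i$ is contained in the restriction of one of $G$. So there is a $G$-representation $F$ with the following property. For each $\varepsilon>0$, there are $n$ and $e\le\varepsilon n$ and $K_i$-equivariant embeddings

$$
f_i:V'=nV\to W'=nW\oplus eF.
$$

For $\pi_i(y)=gK_i$, put $f_i^y(v)=gf_i(g^{-1}v)$. This is well defined, continuous, injective in $v$, and equivariant in $(y,v)$.

Partition $[0,1]$ into consecutive intervals of lengths $\rho_i(y)$. Let $t_{ij}(y)$ be the length of the intersection of the $i$-th interval with $[(j-1)/N,j/N]$. For each $j$, some $t_{ij}(y)$ is positive. Altogether, at most $N+r-1$ are positive.

Choose vectors $c_{ij}\in\mathbb R^{N+r-1}$ such that any $N+r-1$ of them are linearly independent. For $x=(x_1,\dots,x_N)\in S(NV')$ with image $y\in S(E)$, define

$$
\Phi(x)=\Big(y,\ \sum_{i,j}t_{ij}(y)\,f_i^y(x_j)\otimes c_{ij}\Big).
$$

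The first component determines which terms occur. The second then determines those $f_i^y(x_j)$, and hence every $x_j$. Radial extension gives $NV'\hookrightarrow E\oplus(N+r-1)W'$.

For large $N$, the overhead beyond $nNW$ fits in at most $2\varepsilon nN$ copies of $E\oplus W\oplus F$. Since $\varepsilon$ is arbitrary, $V\preceq W$. ∎

Call a subgroup $H$ *avoidable* if the Euler characteristics $\chi((G/K)^H)$, over all proper subgroups $K$, have greatest common divisor $1$.

**Lemma D.2.** *If every stabilizer in every $S(NV)$ is avoidable, then a representation $E$ as in Lemma D.1 exists.*

*Proof.* The stabilizer of a tuple depends only on its span. Thus all these stabilizers occur in $(\dim V)V$, and there are finitely many conjugacy classes.

For each representative $H$, choose proper subgroups $K_j$, with repetitions allowed, and signs $\epsilon_j$ such that

$$
\sum_j\epsilon_j\,\chi((G/K_j)^H)=1.
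$$

For each $K_j$ that occurs, choose a complex representation without invariant vectors that contains a unit vector $v_j$ with stabilizer $K_j$. Let $E$ be the sum of two copies of each of these representations.

Fix $H$. The orbit $\Omega_j$ of $(v_j,v_j)/\sqrt2$ is $G/K_j$, and it has the $K_j$-fixed normal direction $(v_j,-v_j)$. Choose a smooth invariant function $\eta$ on $S(E)$ that equals $\epsilon_js^2+|w|^2$ near $\Omega_j$. Here $s$ is the coordinate in that direction, and $w$ comprises the other normal coordinates.

Choose a smooth invariant function $h$ equal to $1$ near the $\Omega_j$ and to $-1$ at all other critical points of $\eta$. Put

$$
\psi_H(x)=\frac{h(x)x-\nabla\eta(x)}{\|h(x)x-\nabla\eta(x)\|}.
$$

Its fixed set is $\bigcup_j\Omega_j$, and there $I-D\psi_H=\operatorname{Hess}\eta$. On $S(E^H)$, the fixed manifold $\Omega_j^H$ is nondegenerate with normal sign $\epsilon_j$. The Lefschetz number is therefore $\sum_j\epsilon_j\chi(\Omega_j^H)=1$. Since $S(E^H)$ is a nonempty odd-dimensional sphere, $\psi_H$ has degree zero on it and is null-homotopic there.

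Give $S(NV)$ a finite equivariant cell structure [11], and construct the map one cell at a time. Before extending over a cell $G/H\times D^j$, compose the map already constructed with $\psi_H$. The boundary map into $S(E^H)$ becomes null-homotopic and extends. ∎

## E Proofs of Theorems in Sec. 4

### E.1 Existence

The implication (b)$\Rightarrow$(c) is immediate. Under (c), Lemma B.1 shows that $NW\oplus F_N$ dominates $NV$ for infinitely many $N$. Dividing each inequality by $N$ gives (a).

Now assume (a), and put $\xi=W-V$. We show that $\xi\in\mathcal P(G)$.

**The circle.** Remove the trivial part, whose multiplicity $\delta(\mathbb T)$ is nonnegative. The function

$$
D(k)=\tfrac12\big(\delta(\mathbb Z_k)-\delta(\mathbb T)\big)
$$

is integer-valued, finitely supported, nonnegative, and nonincreasing under divisibility. It is the sum of the indicators of the divisor-closed sets $\Delta_j=\{k:D(k)\ge j\}$.

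By Möbius inversion, each indicator is the function $D$ of a unique combination $\xi_j$ of the $L_k$, $k\in\Delta_j$. The nontrivial part of $\xi$ is $\sum_j\xi_j$. Apply Proposition C.1 to each $2\xi_j$ and take direct sums. This gives $2V\oplus C\hookrightarrow2W\oplus C$ for some $C$. By (1), $NV\hookrightarrow NW\oplus C\oplus V$ for all $N$.

**Tori.** Group the nontrivial characters of $T$ by the primitive character $\pm\theta$ of which they are multiples. Then

$$
\xi=\xi^T+\sum_\theta\theta^*\xi_\theta,
$$

where each $\xi_\theta$ is a virtual representation of the circle. Its function $D$ is $\frac12(\delta(\theta^{-1}\mathbb Z_k)-\delta(T))$, which is nonnegative and nonincreasing. The circle case gives $\xi-\xi^T\in\mathcal P(T)$ and $\xi\in\mathcal P(T)$, with constant overhead.

**Finite groups.** First let $k$ be prime to $r$, and choose distinct primes $p_0,\dots,p_n\equiv k\pmod r$. The circle case gives $nL_1\preceq\bigoplus_iL_{p_i}$. Over $\mathbb Z_r$, this reads $nL_1\preceq(n+1)L_k$. Every auxiliary representation fits in a multiple of the regular one, so letting $n\to\infty$ gives

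$$
L_1\preceq L_k\quad\text{over }\mathbb Z_r.\tag{3}
$$

We now induct on $|G|$. Let $O^p(G)$ be the smallest normal subgroup with a $p$-group quotient. Call an irreducible complex character *primary* if it factors through some $G/O^p(G)$.

Since $p$-groups are monomial, a primary character has the form $\chi=\operatorname{Ind}_K^G\theta$, with $\theta$ one-dimensional of $p$-power order. By (3) and Lemma B.2, the difference of any two Galois conjugates of $\chi$ lies in $\mathcal P(G)$.

Regard $2\xi$ as the real form of $\xi\otimes\mathbb C$. We may thus average its primary multiplicities over each Galois orbit. This changes neither membership in $\mathcal P(G)$ nor any fixed-space dimension.

The averaged multiplicities are nonnegative. For the trivial character, this is $\delta(G)\ge0$. Otherwise, let $H=\ker\theta$, and let $H'/H$ be the subgroup of order $p$ in $K/H$. The faithful characters of $K/H$ have total multiplicity $\delta(H)-\delta(H')\ge0$ in $\xi^H\otimes\mathbb C$. By Frobenius reciprocity, the averaged multiplicity of $\chi$ is a positive multiple of this number.

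After clearing denominators and cancelling, we may therefore assume that $V$ has no primary constituents. If $V=0$, we are done. Otherwise, no stabilizer $H$ in any $S(NV)$ contains any $O^p(G)$.

Such an $H$ is avoidable. Given $p$, put $R=O^p(H)$, and let $K/R$ be a Sylow $p$-subgroup of $N_G(R)/R$. Then $K\ne G$, since otherwise $O^p(G)\subset R\subset H$. A conjugate of $R$ inside $K$ equals $R$, because $R$ has no nontrivial $p$-group quotient. Hence

$$
|(G/K)^H|\equiv|(G/K)^R|=[N_G(R):K]\not\equiv0\pmod p.
$$

Domination restricts to subgroups. The induction hypothesis and Lemmas D.1 and D.2 finish this case.

**Admissible extensions of tori.** The part $\xi^T$ satisfies Definition 3.1 for the finite group $G/T$, so it lies in $\mathcal P(G)$. Put $\xi'=\xi-\xi^T$.

By the freeness assumption and Clifford theory, every complex constituent of $\xi'$ is induced from $T$. Its character thus vanishes outside $T$, and

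$$
[G:T]\,\xi'=\operatorname{Ind}_T^G(\xi'|_T).
$$

The torus case gives $\xi'|_T\in\mathcal P(T)$. Hence $\xi'\in\mathcal P(G)$.

**SO(3) and SU(2).** Since $\delta(G)\ge0$, we may cancel trivial summands and assume $V^G=0$. Every proper subgroup is finite, a circle, or the normalizer of a circle. All these have been treated. By Lemmas D.1 and D.2, it remains to show that every proper $H$ is avoidable.

For SO(3), there are four cases.

- If $H\subset\mathrm O(2)$ is not a Klein four-group, its fixed set in $G/\mathrm O(2)=\mathbb{RP}^2$ has Euler characteristic $1$.
- A Klein four-group fixes three points of $\mathbb{RP}^2$. It fixes four points of $G/S_4$, the space of unordered triples of orthogonal axes.
- The groups $A_4$ and $S_4$ each fix exactly one point of $G/S_4$.
- The group $A_5$ fixes exactly one point of $G/A_5$.

For SU(2), use the same spaces through the quotient map to SO(3). This proves Theorem 4.1. ∎

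### E.2 Uniqueness

Suppose that $W$ dominates $V$ and $\delta(1)=0$. Every compact abelian subgroup $H$ has a subgroup series whose quotients are circles or have prime order. So $0\le\delta(H)\le\delta(1)=0$.

If $G$ is connected, restrict to a maximal torus $T$. The trivial part and all the functions $D$ in E.1 vanish, so $\xi|_T=0$. Hence $\xi=0$. The converse is immediate.

If $G$ is finite, the character of $\xi$ sums to zero on every cyclic subgroup. By induction on the order, it sums to zero on the generators of each cyclic subgroup. Thus its Galois average vanishes, which is the stated condition. Conversely, Galois conjugation preserves fixed-space dimensions, so this condition gives $\delta\equiv0$. ∎

### E.3 Fourier filter

For the upper bound, project onto $NV_{>\lambda_*}$ and encode losslessly by Theorem 4.1. The discarded part has norm at most $\lambda_*$.

For the lower bound, assume $\lambda_*>0$ and put $V'=\bigoplus_{\lambda_b\ge\lambda_*}V_b$. Then $W$ does not dominate $V'$. Some inequality therefore fails for $NW\oplus F_N$ and $NV'$ by at least $N-\dim F_N$, which is positive for large $N$. Since $\mathcal X_N$ contains the ball of radius $\lambda_*$ in $NV'$, Lemma B.1 shows that the error is at least $\lambda_*$. ∎
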